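# Newton's method for set-valued maps and metric regularity: a proof by a maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dias and Smirnov showed that a closed-valued map $F:R^n\rightrightarrows R^m$, Lipschitzian near a reference point, is metrically regular there exactly when the Newton method for its perturbations is well-posed. We give a short, self-contained proof which preserves the modulus in both directions. The regularity estimate is obtained by maximizing a continuous function over a ball. No iteration, variational principle or regularity criterion is used.

*Key words:* Newton's method, Metric regularity, Contingent derivative, Maximum principle

*MSC:* 49J53, 65K15, 90C30

## 1. Introduction

A Newton direction for a smooth equation $f(x)=y$ is a solution $u$ of the linear system

$$\nabla f(x)u=-v,\qquad v=f(x)-y. \tag{1}$$

For an inclusion $y\in F(x)$, Dias and Smirnov [3] take as $v$ a shortest vector in $F(x)-y$, and replace the Jacobian by a set-valued derivative. They call the method well-posed if, for all $(x,y)$ near a given point of the graph, the analogue of (1) has a solution with $\|u\|\le\mu\|v\|$. Their main theorem [3, Theorem 3.1] says that, for a map between Euclidean spaces which has closed values and is Lipschitzian near the point, well-posedness is equivalent to metric regularity.

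The difficult part is the passage from well-posedness to regularity. In [3] a solution of the inclusion is reached by damped Newton steps. Since these may converge to a point which is not a solution, the process is continued through the countable ordinals. It is controlled by transfinite induction and ended by the Hausdorff maximal principle.

The shortest alternative we know is to adapt the proofs of the derivative criteria for regularity; see [4], [8, Sec. 5.3] and [10]. These criteria assume solvability for every right-hand side at every nearby point of the graph, so they do not apply as stated, but their method does. For each starting point $x$, one applies Ekeland's principle [5] to the residual and obtains a minimizer of a perturbed function. One bounds its distance from $x$, checks that it stays inside the region where the hypothesis holds, and shows by a descent step that it is a solution. In $R^n$ the variational principle can itself be proved by minimizing a penalized function [6].

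Here we do not construct a solution from a starting point. We add a sphere to the solution set and maximize, over the enclosed ball, the distance to this enlarged set minus a multiple of the residual. One Newton step shows that the maximum is attained on the enlarged set, where the function is non-positive. This gives an estimate at all points of the ball at once. The descent step is common to all three proofs. What disappears from the variational proof is Ekeland's principle, or the penalized problem replacing it, together with the estimate locating the minimizer: a maximum on the boundary is now a favourable case.

The device is borrowed from comparison theorems for the eikonal equation; see [9] and [11, Theorem 3.4]. A related comparison principle for metric slopes is proved in [2, Proposition 2.3] by transfinite induction. Estimates of the form (6) below are also familiar, from the solvability theorem in [1, Ch. 3] and from Milyutin regularity [8, Sec. 2.2]. The one-step bound on the residual is essentially [3, Lemma 3.3], and for the easy implication we follow [7, Proposition 3.2] and [3, Lemma 3.2]. Our contribution is the use of the comparison argument to prove the theorem. None of the results just cited is assumed.

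The second section contains the definitions. The theorem is stated and proved in the third.

## 2. Contingent derivatives and the residual

We write $B_n$ for the closed Euclidean unit ball of $R^n$, $d(x,C)$ for the distance from $x$ to a set $C$, with $d(x,\emptyset)=+\infty$, and $\pi(x,C)$ for the set of points of $C$ nearest to $x$. A map $F:R^n\rightrightarrows R^m$ has graph $\operatorname{gph}F=\{(x,y)\mid y\in F(x)\}$ and inverse $F^{-1}(y)=\{x\mid y\in F(x)\}$.

The *contingent derivative* $DF(x,w)$ at $(x,w)\in\operatorname{gph}F$ is the map whose graph is the contingent cone to $\operatorname{gph}F$ at that point. Explicitly, $h\in DF(x,w)(u)$ if there are $t_j\downarrow0$, $u_j\to u$ and $h_j\to h$ with $w+t_jh_j\in F(x+t_ju_j)$.

The *residual* of the inclusion $y\in F(x)$ is

$$\rho(x,y)=d(y,F(x)).$$

The map $F$ is *metrically regular* around $(\hat x,\hat y)\in\operatorname{gph}F$ with modulus $\mu>0$ if, for some $\epsilon>0$,

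$$d(x,F^{-1}(y))\le\mu\rho(x,y),\qquad x\in\hat x+\epsilon B_n,\quad y\in\hat y+\epsilon B_m. \tag{2}$$

It is *Lipschitzian* with constant $L$ on a neighbourhood $U$ of $\hat x$ if $F(x)\subset F(x')+L\|x-x'\|B_m$ for all $x,x'\in U$. Since $\hat y\in F(\hat x)$, the values of $F$ on $U$ are then nonempty, and the triangle inequality gives

$$|\rho(x,y)-\rho(x',y')|\le L\|x-x'\|+\|y-y'\|,\qquad x,x'\in U. \tag{3}$$

Thus $\rho$ is continuous on $U\times R^m$ and vanishes at $(\hat x,\hat y)$. This is all that the proof needs from the Lipschitz condition.

## 3. Well-posedness and metric regularity

Following [3], the Newton method for the perturbed maps $F(\cdot)-y$ is called *well-posed* around $(\hat x,\hat y)\in\operatorname{gph}F$ with modulus $\mu$ if there is $\eta>0$ with the following property. For all $x\in\hat x+\eta B_n$ and $y\in\hat y+\eta B_m$, some $v\in\pi(0,F(x)-y)$ satisfies

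$$DF^{-1}(y+v,x)(-v)\cap\mu\|v\|B_n\ne\emptyset. \tag{4}$$

Note that $\|v\|=\rho(x,y)$. By the definition of the derivative, (4) means that there are $t_j\downarrow0$, $u_j\to u$ and $v_j\to v$ such that

$$y+v-t_jv_j\in F(x+t_ju_j),\qquad \|u\|\le\mu\|v\|. \tag{5}$$

**Theorem 3.1.** *Let $F:R^n\rightrightarrows R^m$ have closed values and be Lipschitzian in a neighbourhood of $\hat x$. Let $\hat y\in F(\hat x)$ and $\mu>0$. The following are equivalent:*

1. *$F$ is metrically regular around $(\hat x,\hat y)$ with modulus $\mu$.*
2. *The Newton method for the perturbed maps is well-posed around $(\hat x,\hat y)$ with modulus $\mu$.*

*Proof.* $2\Rightarrow1$. Decrease $\eta$ so that $F$ is Lipschitzian on the ball $K=\hat x+\eta B_n$, and let $\partial K$ be its boundary sphere. Fix $y\in\hat y+\eta B_m$ and $\kappa>\mu$, and put

$$S=F^{-1}(y)\cup\partial K,\qquad g(x)=d(x,S)-\kappa\rho(x,y).$$

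The continuous function $g$ attains its maximum over $K$ at some point $z$. We claim that $z\in S$.

Otherwise $z$ is interior to $K$, and $\rho(z,y)>0$ because $F(z)$ is closed. Take $v$ and the sequences in (5) for the pair $(z,y)$, so that $\|v\|=\rho(z,y)>0$. For large $j$ the point $z_j=z+t_ju_j$ lies in $K$, and

$$\rho(z_j,y)\le\|v-t_jv_j\|\le(1-t_j)\|v\|+t_j\|v_j-v\|,\qquad d(z_j,S)\ge d(z,S)-t_j\|u_j\|.$$

Hence

$$0\ge\frac{g(z_j)-g(z)}{t_j}\ge\kappa\|v\|-\kappa\|v_j-v\|-\|u_j\|.$$

The right-hand side tends to $\kappa\|v\|-\|u\|\ge(\kappa-\mu)\|v\|>0$, a contradiction.

Thus $z\in S$, and so $g\le g(z)\le0$ on $K$. Letting $\kappa\downarrow\mu$, we obtain

$$\min\{d(x,F^{-1}(y)),\ \eta-\|x-\hat x\|\}=d(x,S)\le\mu\rho(x,y) \tag{6}$$

for all $x\in K$ and $y\in\hat y+\eta B_m$. For $(x,y)$ near $(\hat x,\hat y)$, continuity gives $\mu\rho(x,y)<\eta-\|x-\hat x\|$. The minimum in (6) must then be its first entry, and this is (2).

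$1\Rightarrow2$. Let $\epsilon$ be as in (2). For all $(x,y)$ near $(\hat x,\hat y)$ we have $\|x-\hat x\|\le\epsilon$ and $\|y-\hat y\|+\rho(x,y)\le\epsilon$. Since $F(x)$ is nonempty and closed, we can choose $v\in\pi(0,F(x)-y)$. For $0<t\le1$ the point $y+v-tv$ lies in $\hat y+\epsilon B_m$. As $y+v\in F(x)$, inequality (2) gives

$$d(x,F^{-1}(y+v-tv))\le\mu t\|v\|.$$

So there is $u_t$ with

$$y+v-tv\in F(x+tu_t),\qquad \|u_t\|\le\mu\|v\|+t.$$

The vectors $u_t$ are bounded and therefore converge along some sequence $t_j\downarrow0$. This is (5) with $v_j=v$. $\square$

The proof also gives an explicit neighbourhood. Suppose that the method is well-posed with constants $\mu$ and $\eta$, and that $F$ is Lipschitzian with constant $L$ on $\hat x+\eta B_n$. By (3) and (6), inequality (2) holds for every positive $\epsilon<\eta/(1+\mu+\mu L)$. The argument in [3] gives the modulus $2\mu$ and a quarter of this radius.

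The sphere cannot be left out of $S$, even for smooth functions.

**Example 1**

Let $F(x)=\{e^x\}$ on $R$, $(\hat x,\hat y)=(0,1)$ and $\eta=1$. Equation (1) has the solution $u=-e^{-x}v$, so the method is well-posed with this $\eta$ and $\mu=e$. The value $y=0$ is admissible, but $F^{-1}(0)$ is empty. For this value, (6) holds only through its second entry and reads $1-|x|\le e^{1+x}$ for $|x|\le1$.
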